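# Curvature Is Not an Artifact: The Exact Complexity of Riemannian Loopless SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

Demidovich, Malinovsky and Richtárik analyze two loopless variance-reduced methods for finite sums on Riemannian manifolds. Their bound for R-LSVRG contains a curvature term $\zeta$, while their bound for R-PAGE does not. We ask whether this difference belongs to the proofs or to the methods, and show that it belongs to the methods. For $n$ smooth components whose average is geodesically strongly convex, condition number $\kappa$, and $\zeta\le\min\{\kappa,n\}$, optimally tuned R-LSVRG needs $\Theta(n+\kappa\sqrt{n\zeta})$ gradient calls to reach constant relative accuracy. The upper bound improves the known $O(n+\zeta\kappa^2)$. The lower bound holds in dimension four, for every stepsize and coin probability, and has a minibatch version. Thus curvature can remove the whole advantage of R-LSVRG over gradient descent on problems where R-PAGE keeps its Euclidean rate. We also show that the Euclidean rate $n+\kappa$ fails for convex components.

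## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal M}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $\mathcal M$ is a Riemannian manifold, each $f_i$ is geodesically $L$-smooth, and $f$ is geodesically $\mu$-strongly convex. We write $\kappa=L/\mu$.

Zhang, Reddi and Sra (2016) showed that Riemannian SVRG solves (1) with $O((n+\zeta\kappa^2)\log\frac1\varepsilon)$ gradient calls. Here $\zeta\ge1$ measures the size of the domain in units of the curvature radius. Demidovich et al. (2024) obtained the same bound for the loopless variant R-LSVRG. They also proved that R-PAGE needs only $O((n+\kappa\sqrt n)\log\frac1\varepsilon)$ calls under the Polyak–Łojasiewicz condition, with no curvature term.

Both methods transport gradient information and refresh it after a coin flip. This suggests a question:

> *Does curvature actually slow down R-LSVRG, or would a better proof remove $\zeta$?*

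There is reason to expect a better proof. In Euclidean space, SVRG attains $n+\kappa\sqrt n$ on this class (Allen-Zhu, 2018), exactly as PAGE does. Moreover, the known lower bounds involving curvature apply to whole classes of oracle algorithms, so they do not distinguish one estimator from another. We show that the dependence on $\zeta$ is real, and we determine it.

## 2 Contributions

- **A faster rate.** R-LSVRG needs $O((n+\kappa\sqrt{n\zeta}+\kappa\zeta)\log\frac1\varepsilon)$ calls. For $\zeta\le n$, this improves both earlier single-sample bounds, $n+\zeta\kappa^2$ and $n+\sqrt\zeta\,n^{2/3}\kappa$ (Zhang et al., 2016). The stepsize does not involve $\mu$. We also bound the probability that the iterates leave the domain, rather than assuming that they stay.

- **A matching lower bound.** For $\zeta\le\min\{\kappa,n\}$, every stepsize and coin probability requires $\Omega(n+\kappa\sqrt{n\zeta})$ calls. To our knowledge, this is the first proof that the curvature dependence of Riemannian SVRG cannot be removed. It separates R-LSVRG from R-PAGE by a factor of up to $\sqrt n/\log\kappa$.

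- **Convex components.** Euclidean L-SVRG has rate $n+\kappa$ for convex components (Kovalev et al., 2020). In the same range of $\zeta$, R-LSVRG needs $\Omega(n+\kappa+\zeta\sqrt n)$ calls.

- **A construction tool.** After adding one dimension and changing the metric arbitrarily little, any smooth, compactly supported symmetric tensor field becomes a Hessian. This lets us prescribe the error of the estimator.

## 3 Preliminaries

We write $d$ for the distance, $\mathrm{Exp}$ for the exponential map, and $\Gamma_y^x$ for parallel transport along a minimizing geodesic. The letters $c,C$ denote positive absolute constants. Fix $n\ge2$ and $L,\mu,K,R>0$.

**Assumption 1 (Geometry).** The manifold $\mathcal M$ is complete, with sectional curvature at least $-K$. There is a point $x^*$ with $\nabla f(x^*)=0$ and $d(x^0,x^*)\le R$. Any two points of the closed ball $\mathcal X=B(x^*,4R)$ are joined by a unique minimizing geodesic, which lies in $\mathcal X$.

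**Assumption 2 (Smoothness and strong convexity).** Each $f_i$ is differentiable, and for all $x,y\in\mathcal X$,
$$\|\nabla f_i(x)-\Gamma_y^x\nabla f_i(y)\|\le L\,d(x,y),\qquad f(y)\ge f(x)+\langle\nabla f(x),\mathrm{Exp}_x^{-1}y\rangle+\tfrac\mu2d^2(x,y).$$

An instance satisfying both assumptions is *admissible*. Since $\mathcal X$ has diameter at most $8R$, the usual curvature term is
$$\zeta=8R\sqrt K\coth(8R\sqrt K).$$

**Lemma 1 (Zhang and Sra, 2016).** *For $x,z\in\mathcal X$ and $v\in T_x\mathcal M$,*
$$d^2(\mathrm{Exp}_xv,z)\le d^2(x,z)-2\langle v,\mathrm{Exp}_x^{-1}z\rangle+\zeta\|v\|^2 .$$

## 4 Riemannian LSVRG: Upper Bound

**Algorithm 1 (R-LSVRG).** The parameters are a stepsize $\eta>0$, a probability $p\in(0,1]$ and a batch size $b$. Set $y^0=x^0$. For $k=0,1,\dots$:

1. Draw a multiset $I_k$ of $b$ independent uniform indices.
2. Set $g^k=\frac1b\sum_{i\in I_k}\big[\nabla f_i(x^k)-\Gamma_{y^k}^{x^k}\big(\nabla f_i(y^k)-\nabla f(y^k)\big)\big]$.
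3. Set $x^{k+1}=\mathrm{Exp}_{x^k}(-\eta g^k)$.
4. Set $y^{k+1}=x^k$ with probability $p$, and $y^{k+1}=y^k$ otherwise.

The method of Demidovich et al. is the case $b=1$. The expected cost of $T$ iterations is $n+T(2b+pn)$ gradient calls.

**Theorem 1.** *Consider an admissible instance, and let $b=1$ and*
$$\eta\le\min\Big\{\frac1{3\zeta L},\ \frac1{8L}\sqrt{\frac p\zeta}\Big\}.$$
*Let $\tau$ be the first $k$ with $x^k\notin\mathcal X$. Then $\mathbb P(\tau<\infty)\le1/8$, and*
$$\mathbb E\big[d^2(x^k,x^*)\mathbf 1_{k<\tau}\big]\le2R^2\max\{1-\eta\mu,\ 1-p/4\}^k .$$

**Corollary 1.** *Take $p=1/n$, the largest stepsize allowed by Theorem 1, and $\varepsilon\le1/2$. Then R-LSVRG achieves $d^2(x^k,x^*)\le\varepsilon R^2$ with probability at least $3/4$, at expected cost*
$$O\Big(\big(n+\kappa\sqrt{n\zeta}+\kappa\zeta\big)\log\frac1\varepsilon\Big).$$

The middle term is the geometric mean of $n$ and $\zeta\kappa^2$. The bound is therefore never worse than $O((n+\zeta\kappa^2)\log\frac1\varepsilon)$.

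## 5 Riemannian LSVRG: Lower Bound

### 5.1 Gradient complexity

Let $T(\eta,p,b)$ be the least $T$ such that every admissible instance satisfies
$$\mathbb P\Big(\min_{k\le T}d(x^k,x^*)\le R/4\Big)\ge3/4 .$$
Set $T(\eta,p,b)=\infty$ if there is no such $T$. Define
$$\#\mathrm{grad}(\eta,p,b)=n+(2b+pn)\,T(\eta,p,b),\qquad \bar\zeta=\min\{\zeta,\kappa\}.$$

**Theorem 2.** *Let $\kappa\ge8$. For all $\eta,p,b$,*
$$\#\mathrm{grad}(\eta,p,b)\ge c\Big(n+\kappa b+\kappa\min\Big\{\sqrt{n\bar\zeta},\frac n{\sqrt b}\Big\}\Big).$$
*If only instances with geodesically convex components are allowed, then*
$$\#\mathrm{grad}(\eta,p,b)\ge c\Big(n+\kappa b+\sqrt{\bar\zeta}\,\min\Big\{\sqrt{n\bar\zeta},\frac n{\sqrt b}\Big\}\Big).$$
*The hard instances have dimension four and satisfy Assumption 2 on all of $\mathcal M$. Their curvature can be made smaller than any prescribed positive number.*

In particular, the lower bound does not rely on the functions misbehaving outside $\mathcal X$. Combining it with Corollary 1 at $\varepsilon=1/16$ gives the main result.

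**Corollary 2.** *If $\kappa\ge8$ and $\zeta\le\min\{\kappa,n\}$, then*
$$\inf_{\eta,p}\ \#\mathrm{grad}(\eta,p,1)=\Theta\big(n+\kappa\sqrt{n\zeta}\big).$$

Minimizing the first bound of Theorem 2 over $b$ gives
$$\Omega\Big(n+\kappa\min\big\{\sqrt{n\bar\zeta},\,n^{2/3}\big\}\Big).$$
Hence minibatching gains nothing when $\zeta\le\min\{\kappa,n^{1/3}\}$. For larger curvature, the bound recovers the exponent $2/3$ in the curvature-free minibatch analysis of Han and Gao (2020).

### 5.2 Comparison with Riemannian PAGE

The hard instances are globally smooth and strongly convex, so they satisfy the global Polyak–Łojasiewicz condition. The R-PAGE guarantee of Demidovich et al. therefore applies to them. It reaches the same accuracy in $O((n+\kappa\sqrt n)\log\kappa)$ calls.

Take $n=\zeta=\kappa$. Then R-LSVRG needs $\Theta(\kappa^2)$ calls, the cost of $\kappa$ full gradients, whereas R-PAGE needs $O(\kappa^{3/2}\log\kappa)$. With convex components, R-LSVRG still needs $\Omega(\kappa^{3/2})$ calls, against $O(\kappa\log\kappa)$ in Euclidean space.

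### 5.3 The stepsize threshold

For $\zeta\le\min\{\kappa,1/p\}$, put
$$\eta^*=\max\Big\{\frac1L\sqrt{\frac p\zeta},\ \frac\mu{\zeta L^2}\Big\}.$$
Up to constants, the first entry is the stepsize of Theorem 1 and the second is that of Demidovich et al. Larger stepsizes can cause an exponential excursion.

**Theorem 3.** *Suppose that $\kappa\ge C$, $\zeta\le\min\{\kappa,1/p\}$, $b=1$, and $C\eta^*\le\eta<2/L$. Let $m=\lfloor1/(4p)\rfloor$. There is an instance as in Theorem 2 on which, with probability at least $1/2$,*
$$d(x^m,x^*)\ge R\exp\big(c\min\{\eta L,\ \zeta\eta^2L^2\}/p\big).$$

### 5.4 The mechanism

Take $f_i=f\pm h$. The error of the estimator is then $\pm(\nabla h(x)-\Gamma_y^x\nabla h(y))$, which is the integral of $\operatorname{Hess}h$ along the geodesic from the snapshot.

We want this error to be perpendicular to the direction of the minimizer, in a strongly curved plane. Either sign then pushes the iterate outward. On a fixed manifold, Hessians obey integrability conditions involving curvature, so we cannot prescribe them freely. The next lemma removes this restriction.

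**Lemma 2 (Prescribing a Hessian).** *Let $(\mathcal N,\mathfrak g)$ be complete and simply connected, with nonpositive curvature. Let $q$ be a smooth, compactly supported symmetric $2$-tensor on $\mathcal N$, and let $\psi\in C_c^\infty(\mathbb R)$. On $\mathcal N\times\mathbb R$, with last coordinate $z$, put*
$$\mathfrak g_t=\mathfrak g+2t\psi(z)q+dz^2,\qquad h_t=z/t .$$
*For small $t>0$, the metric $\mathfrak g_t$ is complete and $\operatorname{Hess}_{\mathfrak g_t}h_t=\psi'(z)q$. If $x_t\to x$ and $y_t\to y$ as $t\to0$, then*
$$\nabla h_t(x_t)-\Gamma_{y_t}^{x_t}\nabla h_t(y_t)\ \longrightarrow\ \nu(x,y):=\int_0^1\Gamma_{\gamma(s)}^x\big(\psi'q\,\gamma'(s)\big)\,ds .$$
*The left side uses $\mathfrak g_t$. The right side uses the product metric $\mathfrak g_0$ and its geodesic $\gamma$ from $y$ to $x$, with $q$ viewed as an operator.*

The gradient of $h_t$ is very large. Assumption 2 permits this, as do the guarantees for R-LSVRG and R-PAGE quoted above.

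## 6 Conclusion

The curvature term in the rate of R-LSVRG is necessary, and for $\zeta\le\min\{\kappa,n\}$ it enters exactly through $\kappa\sqrt{n\zeta}$. Two estimators with the same Euclidean guarantee can thus have polynomially different complexities on a manifold.

Our bounds match at constant accuracy; we do not match the factor $\log\frac1\varepsilon$. The hard instance depends on $(\eta,p,b)$, and its metric may have a little positive curvature. We leave open the range $\zeta\gg\kappa$, varying stepsizes, bounded gradient heterogeneity, and the exact complexity on a fixed symmetric space.

## A Extended Related Work

### A.1 Variance Reduction

The analysis of Sato et al. (2019) allows retractions and also contains $\zeta$. Zhang et al. (2018) avoid curvature by changing the estimator, and Han and Gao (2020) avoid it with large minibatches.

Our upper bound borrows the idea of applying convexity at the snapshot, as well as at the minimizer, from the Euclidean analysis of Allen-Zhu (2018). We add a switch between these two comparison points. It keeps the initial Lyapunov function of order $R^2$, which confines the iterates.

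### A.2 Lower Bounds and Curvature

Hamilton and Moitra (2021) and Criscitiello and Boumal (2022, 2023) showed that negative curvature obstructs acceleration. They also showed that smoothness and strong convexity on a hyperbolic ball force $\zeta=O(\kappa)$, so our range of $\zeta$ is a natural one. Criscitiello (2026) and Wu et al. (2026) proved that the factor $\zeta$ is necessary for deterministic Lipschitz convex minimization. These results concern oracle access to one function, whereas ours concerns the dynamics of an estimator.

We use two classical geometric facts: negative curvature gives random motion an outward drift, and the Hessian of a distance coordinate is the second fundamental form of its level sets.

## B R-LSVRG: Upper Bound

**Proof of Theorem 1.** Write $F=f-f(x^*)$. We first note that
$$\|\nabla f(x)\|^2\le2LF(x)\qquad(x\in\mathcal X).$$
Indeed, the gradient flow from $x$ stays in $\mathcal X$ by convexity. By smoothness, its gradient norm at time $s$ is at least $e^{-Ls}\|\nabla f(x)\|$. The integral of the squared gradient norm is at most $F(x)$, which gives the claim.

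For $y\in\mathcal X$, define
$$w(y)=\min\{\eta F(y)/p,\ d^2(y,x^*)\}.$$
Let $\hat y=y$ if the first entry attains the minimum, and $\hat y=x^*$ otherwise. In both cases,
$$d^2(y,\hat y)\le w(y),\qquad \eta F(\hat y)\le p\,w(y).\tag2$$
Set
$$\Psi^k=d^2(x^k,\hat y^k)+4w(y^k),\qquad \Phi^k=d^2(x^k,x^*)+\tfrac16\Psi^k .$$
Then $\Phi^0\le2R^2$ and $d^2(x^k,y^k)\le2\Psi^k$.

Fix $k<\tau$ and condition on the past. Put $V=\zeta\eta^2\,\mathbb E\|g^k\|^2$. The estimator is unbiased, with variance at most $L^2d^2(x^k,y^k)$. Therefore
$$V\le2\zeta\eta^2\big(LF(x^k)+L^2\Psi^k\big).\tag3$$
Lemma 1 and strong convexity give
$$\mathbb E\,d^2(x^{k+1},x^*)\le(1-\eta\mu)d^2(x^k,x^*)-2\eta F(x^k)+V.\tag4$$

If the snapshot is kept, Lemma 1, convexity and (2) give
$$\mathbb E\,d^2(x^{k+1},\hat y^{k+1})\le d^2(x^k,\hat y^k)+2p\,w(y^k)+V .$$
If it is refreshed, the triangle inequality, (2) and $\zeta\ge1$ give
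$$\mathbb E\,d^2(x^{k+1},\hat y^{k+1})\le2V+2w(x^k).$$
We average over the coin. Since $p\,w(x^k)\le\eta F(x^k)$ and $(1-p)(4+2p)\le4-2p$,
$$\mathbb E\,\Psi^{k+1}\le(1-p/2)\Psi^k+6\eta F(x^k)+2V.\tag5$$
Adding one sixth of (5) to (4) yields
$$\mathbb E\,\Phi^{k+1}\le(1-\eta\mu)d^2(x^k,x^*)+\tfrac16(1-p/2)\Psi^k-\eta F(x^k)+\tfrac43V .$$
By (3) and the stepsize restriction, $\frac43V\le\eta F(x^k)+\frac p{24}\Psi^k$. Hence
$$\mathbb E\,\Phi^{k+1}\le\max\{1-\eta\mu,1-p/4\}\,\Phi^k\qquad\text{on }\{k<\tau\}.$$
Iterating proves the expectation bound.

The process $\Phi^{\min\{k,\tau\}}$ is a nonnegative supermartingale, and it exceeds $16R^2$ at exit. The maximal inequality gives $\mathbb P(\tau<\infty)\le1/8$. ∎

**Proof of Corollary 1.** Take $k=\lceil\max\{1/(\eta\mu),4n\}\log(16/\varepsilon)\rceil$. By Theorem 1 and Markov's inequality, the failure probability is at most $1/8+1/8$. Each iteration costs three calls in expectation. ∎

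## C R-LSVRG: Lower Bound

If $\eta\ge2/L$, take $f_i=\frac L2\|x\|^2$ on $\mathbb R^4$ and $\|x^0\|=R$. The distance to the minimizer never decreases, so Theorem 2 holds. Assume from now on that $\eta<2/L$.

Multiplying the metric and the functions by a common constant preserves $L$, $\mu$, $KR^2$ and the iterates. We may therefore take $R=2$. Put
$$a=\max\big\{1,\ \min\{\sqrt K/2,\ \kappa/8\}\big\}.$$
Then $\bar\zeta/33\le a\le\kappa/8$. Set $Q=L/4$ for general components and $Q=\mu\sqrt a/4$ for convex components. In both cases,
$$Q\le L/4,\qquad \eta Q\le\tfrac12,\qquad 2\eta\mu\le\tfrac12 .$$

Define
$$\sigma=\frac{\eta Q}{600\sqrt b},\qquad \lambda=\frac{\min\{\sigma,a\sigma^2\}}6,\qquad m=\Big\lfloor\frac1{4p}\Big\rfloor,$$
$$T_0=\Big\lfloor\frac1{8\eta\mu}\Big\rfloor,\qquad T_1=\Big\lfloor\frac{\lambda m}{800\eta\mu}\Big\rfloor,\qquad H=\max\{T_0,T_1\}.$$
The number $\lambda$ will be the rate of outward growth. It satisfies $\lambda\le\min\{1,\eta L\}$.

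### C.1 The instance

Let $\mathcal S$ be the plane with pole $o$ and metric
$$dr^2+\varphi(r)^2d\theta^2,\qquad \varphi(r)=a^{-1}\sinh(a\operatorname{arsinh}r).$$
Its properties are collected in Lemmas 3 and 4 of Appendix D. Let $e$ be the unit angular vector field. Let $E$ be the smooth unit field obtained by radial parallel transport of a unit vector at $o$.

Put $\mathcal N=\mathcal S\times\mathbb R$, with last coordinate $u$, and $\mathcal M=\mathcal N\times\mathbb R$, with last coordinate $z$. Define
$$f=\mu(r^2+z^2)+\tfrac L8u^2,\qquad x^*=(o,0,0),\qquad x^0=(o,1,1).$$

Let $\rho=2^{-H}\eta^2QL/(512b)$. Choose smooth, compactly supported functions as follows, with $\chi,\chi_0,\chi_1$ taking values in $[0,1]$.

- $\chi(u)$ vanishes for $u\le\frac12$ and equals $1$ on $[\frac34,1]$.
- $\chi_0(r)$ vanishes on $[0,\rho]$ and equals $1$ on $[2\rho,2^{H+1}]$.
- $\chi_1(r)$ vanishes on $[0,1]$ and equals $1$ on $[2,2^{H+1}]$.
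- $\beta(r)$ equals $1$ near $0$, vanishes for $r\ge\rho$, and satisfies $|\beta|\le1$ and $\int_0^\rho\beta=0$.
- $\psi(z)$ satisfies $|\psi'|\le1$, with $\psi'=1$ on $[0,1]$.

The field $Y=\beta(r)E+\chi_0(r)e$ has norm at most $1$. Identifying vectors with one-forms, set
$$q=Q\chi(u)\Big[\chi_1(r)\,(dr\otimes e+e\otimes dr)-(du\otimes Y+Y\otimes du)\Big].$$
This tensor is smooth and compactly supported, and $\|q\|\le2Q\le L/2$.

Equip $\mathcal M$ with the metric $\mathfrak g_t$ of Lemma 2, and put
$$f_i=f+\xi_ih_t .$$
Here $\lfloor n/2\rfloor$ of the $\xi_i$ equal $1$, equally many equal $-1$, and the remaining one, if any, equals $0$.

**Admissibility.** As $t\to0$, the metric $\mathfrak g_t$ converges smoothly to $\mathfrak g_0$. The two metrics agree outside a fixed compact set.

By Lemma 3, the curvature of $\mathfrak g_0$ lies in $[-K/4,0]$. That of $\mathfrak g_t$ therefore lies in $[-K,o(1)]$.

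For $\mathfrak g_0$, the exponential maps are diffeomorphisms and squared distances are strongly convex. On bounded sets, these properties survive small smooth perturbations. This gives Assumption 1.

In the frame $(\partial_r,e,\partial_u,\partial_z)$,
$$\operatorname{Hess}_{\mathfrak g_0}f=\operatorname{diag}(2\mu,\ 2\mu\omega,\ L/4,\ 2\mu),\qquad \omega=r\varphi'/\varphi\in[1,a].$$
For small $t$, the Hessian of $f$ thus lies between $\mu$ and $L/3$ everywhere. The Hessian of $h_t$ has norm at most $2L/3$. This gives Assumption 2 on all of $\mathcal M$.

Suppose now that $Q=\mu\sqrt a/4$. Then
$$|q(v,v)|\le\tfrac\mu4\chi_1\,(v_r^2+av_e^2)+\tfrac\mu4\,(av_u^2+v_r^2+v_e^2)\le\tfrac12\operatorname{Hess}_{\mathfrak g_0}f(v,v),$$
because $\omega\ge a/\sqrt2$ for $r\ge1$ and $\mu a\le L/8$. Every component is therefore convex for small $t$.

### C.2 The limit recursion

Let $\bar\xi_k$ be the average of $\xi_i$ over $I_k$. The estimator is exactly
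$$g^k=\nabla f(x^k)+\bar\xi_k\big(\nabla h_t(x^k)-\Gamma_{y^k}^{x^k}\nabla h_t(y^k)\big).$$
Fix the indices and coins. By Lemma 2 and induction, the first $H$ iterates converge as $t\to0$ to those of
$$x^{k+1}=\mathrm{Exp}_{x^k}\Big(-\eta\big[\nabla f(x^k)+\bar\xi_k\,\nu(x^k,y^k)\big]\Big),\tag6$$
computed in the product metric.

There are finitely many realizations of the first $H$ indices and coins. Any strict distance bound for (6) therefore transfers to Algorithm 1, for one sufficiently small $t$.

We now study (6), writing $r_k,u_k,z_k$ for its coordinates. Since $\nu$ has no $z$-component,
$$z_k=(1-2\eta\mu)^k\ge\tfrac34\qquad(k\le T_0).\tag7$$

**The error when the snapshot is $x^0$.** Let $x$ have coordinates $u,z\in[0,1]$ and $16\rho\le r\le2^{H+1}$. The geodesic from $x^0$ to $x$ is radial in $\mathcal S$. At time $s$, it has radius $sr$ and $u$-coordinate $u(s)=1-s(1-u)$. The fields $e$, $E$ and $\partial_r$ are parallel along it, and
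$$q\gamma'=Q\chi(u(s))\Big[\big(r\chi_1(sr)+(1-u)\chi_0(sr)\big)e+\beta(sr)\big((1-u)E-r\langle E,\partial_r\rangle\partial_u\big)\Big].$$

The $\beta$-term is supported in $s\le1/16$, where $\chi=1$, so it integrates to zero. Hence $\nu(x,x^0)$ is a multiple of $e$. Restricting the remaining integral to $s\in[\frac18,\frac14]$ gives the lower bound in
$$\tfrac Q8\big(1-u+r\mathbf 1_{r\ge16}\big)\le\|\nu(x,x^0)\|\le Q(1+r).\tag8$$
If $r=0$, then $\nu(x,x^0)=Q(1-u)\int_0^1\chi(u(s))\,ds\;E$, and (8) still holds. In both cases,
$$\|\nu(x,x^0)\|\ge Q(1+r)/300\qquad\text{when }u\le\tfrac12.\tag9$$

**The error at later snapshots.** If $x$ and $y$ both have $u$-coordinate at most $1/2$, their geodesic avoids the set where $q\ne0$. Hence $\nu(x,y)=0$.

### C.3 Outward growth

Suppose that
$$\lambda\ge C_0(p+\eta\mu),\tag{10}$$
where $C_0$ is a sufficiently large absolute constant. Put $k_0=\lceil3/(\eta L)\rceil\le5/\lambda$, so that $(1-\eta L/4)^{k_0}\le1/2$.

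Call iteration $k$ *good* if $|\bar\xi_k|\ge1/(2\sqrt b)$. We have
$$\mathbb E\bar\xi_k^2\ge\frac2{3b},\qquad \mathbb E\bar\xi_k^4\le3(\mathbb E\bar\xi_k^2)^2 .$$
By the Paley–Zygmund inequality, each iteration is good with probability at least $1/12$, independently of the others.

Hoeffding's inequality and a union bound give an absolute constant $C_1$ for which the following event has probability at least $3/4$: for every $j\ge C_1$, at least $j/24$ of the iterations $k_0,\dots,k_0+j-1$ are good. With probability at least $3/4$, there is also no refresh in iterations $0,\dots,m-1$. We work on the intersection of these events, which has probability at least $1/2$.

For large $C_0$, condition (10) implies
$$\min\{m,T_0\}\ge\frac{C_0}{16\lambda}\ge\max\Big\{2k_0,\ 2C_1,\ \frac{200}\lambda\Big\}.\tag{11}$$
In particular, every snapshot other than $x^0$ is an iterate with index at least $k_0$.

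We claim that, up to time $H$,
$$u_k=(1-\eta L/4)^k,\qquad 1+r_k\le2^k,\qquad r_k\in\{0\}\cup[16\rho,\infty).$$
Assume this through time $k$. By C.2, the error is tangent to $\mathcal S$, and it is angular unless $r_k=0$. This gives the formula for $u_{k+1}$.

By (8), the step in $\mathcal S$ has length at most $1+r_k$, which gives the second claim. The first nonzero radius is at least $\eta^2QL/(32b)=16\rho\,2^H$, again by (8). By Lemma 4, each later step multiplies the radius by at least $1-2\eta\mu\ge1/2$. This proves the third claim.

At a good iteration with $k_0\le k<m$, inequality (9) shows that the noise step has length at least $\sigma(1+r_k)$. Lemma 4 then gives
$$1+r_{k+1}\ge(1-2\eta\mu)(1+\lambda)(1+r_k).$$
At every other iteration, the same inequality holds without the factor $1+\lambda$.

Let $\min\{m,T_0\}\le k\le T_1$, and put $j=\min\{k,m\}$. By (11), at least $j/48$ iterations in $[k_0,j)$ are good. Thus
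$$\log(1+r_k)\ge\frac{\lambda j}{96}-4\eta\mu k\ge\frac{\lambda j}{200}\ge1.\tag{12}$$
The middle inequality uses $4\eta\mu k\le\lambda j/200$. This follows from $\lambda\ge800\eta\mu$ when $j=k$, and from $k\le T_1$ when $j=m$.

### C.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The target distance is $R/4=1/2$. By (7),
$$T(\eta,p,b)\ge\frac1{8\eta\mu}.$$
If (10) holds, then (7) and (12) keep the limit iterates at distance at least $3/4$ through time $T_1$, with probability at least $1/2$. In that case,
$$T(\eta,p,b)\ge\frac{\lambda}{6400\,p\,\eta\mu}.$$
If (10) fails, then $n\lambda/(\eta\mu)\le C_0\big(n+pn/(\eta\mu)\big)$. In both cases we conclude that
$$\#\mathrm{grad}\ge c\Big(n+\frac{b+n\lambda}{\eta\mu}\Big).$$

We have $b/(\eta\mu)\ge\kappa b/2$. Also,
$$\frac{b+n\lambda}{\eta\mu}\ge c\,\frac Q\mu\Big(\frac{\sqrt b}\sigma+\frac{n\min\{1,a\sigma\}}{\sqrt b}\Big)\ge c\,\frac Q\mu\min\Big\{\sqrt{na},\frac n{\sqrt b}\Big\}.$$
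When $a\sigma\le1$, the last step is the arithmetic–geometric mean inequality. Substituting $Q=L/4$ and $Q=\mu\sqrt a/4$ proves the two bounds. ∎

**Proof of Theorem 3.** Take $Q=L/4$. Then $\lambda\ge c\min\{\eta L,\zeta\eta^2L^2\}$. The hypotheses make both entries of this minimum at least $C\max\{p,\eta\mu\}$, so (10) holds for large $C$. In particular, $m\le T_1$.

Inequality (12) at $k=m$ gives $\log(1+r_m)\ge\lambda/(1600p)$. This exponent is at least a large absolute constant. Decreasing $c$ and taking $t$ small completes the proof. ∎

The only property of the coin used above is the absence of an early refresh. Theorem 2 therefore also holds for double-loop Riemannian SVRG with last-iterate snapshots and loop length $1/p$.

## D Auxiliary Results

**Proof of Lemma 2.** The perturbation is compactly supported and tends smoothly to zero. Hence $\mathfrak g_t$ is a complete metric for small $t$.

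For this metric, $\nabla z=\partial_z$. Writing $\mathcal L$ for the Lie derivative,
$$\operatorname{Hess}_{\mathfrak g_t}z=\tfrac12\mathcal L_{\partial_z}\mathfrak g_t=t\psi'(z)q .$$
This proves the Hessian formula.

Let $\gamma_t$ be a minimizing $\mathfrak g_t$-geodesic from $y_t$ to $x_t$. Then
$$\nabla h_t(x_t)-\Gamma_{y_t}^{x_t}\nabla h_t(y_t)=\int_0^1\Gamma_{\gamma_t(s)}^{x_t}\big(\operatorname{Hess}h_t\;\gamma_t'(s)\big)\,ds .$$
The initial velocities of the $\gamma_t$ are bounded. Every limit of them generates a $\mathfrak g_0$-geodesic from $y$ to $x$, and that geodesic is unique by the Cartan–Hadamard theorem. Continuous dependence for the geodesic and transport equations now lets us pass to the limit in the integral. ∎

**Lemma 3.** *For $a\ge1$, the surface $\mathcal S$ is smooth and complete, with curvature in $[-a^2,0]$. It is flat when $a=1$. The function $\omega=r\varphi'/\varphi$ satisfies*
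$$\max\Big\{1,\frac{ar}{\sqrt{1+r^2}}\Big\}\le\omega\le a .$$

*Proof.* The function $\varphi$ is smooth and odd, with $\varphi'(0)=1$, so the metric is smooth at the pole. Radial geodesics extend indefinitely, so it is complete.

Write $r=\sinh s$. Differentiation gives
$$\omega=\frac{a\tanh s}{\tanh(as)},\qquad \frac{\varphi''}\varphi=\frac{a^2-\omega}{1+r^2}.$$
The bounds on $\omega$ follow from $\tanh s\le\tanh(as)\le\min\{1,a\tanh s\}$. The curvature is $-\varphi''/\varphi$. ∎

**Lemma 4.** *Start at radius $r>0$ in $\mathcal S$. Follow for unit time the geodesic with initial velocity $-v\partial_r\pm\delta e$, where $0\le v\le r/2$, $\delta\ge0$, and $\sqrt{v^2+\delta^2}\le1+r$. The final radius is at least*
$$r-v+\frac13\min\Big\{\delta,\ \frac{a\delta^2}{2(1+r)}\Big\}.$$
*The same bound holds for a step of length $\delta$ from the pole, with $r=v=0$.*

*Proof.* The cases $r=0$ and $\delta=0$ are immediate. Otherwise the geodesic avoids the pole.

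Its radius $\ell(s)$ satisfies $1+\ell\le2(1+r)$. By Lemma 3, $\varphi'/\varphi\ge A:=a/(2(1+r))$ along it. The geodesic equation gives
$$\ell''=\frac{\varphi'}\varphi\,\big(v^2+\delta^2-\ell'^2\big)\ge0 .$$
Hence $D=\ell'+v$ is nonnegative, vanishes at $s=0$, and satisfies
$$D'\ge A(\delta^2+2vD-D^2)\ge A(\delta^2-D^2).$$
Comparison gives $D(s)\ge\delta\tanh(A\delta s)$. Integrating,
$$\ell(1)\ge r-v+A^{-1}\log\cosh(A\delta).$$
Finally, $\log\cosh x\ge\frac13\min\{x,x^2\}$ for $x\ge0$. ∎
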